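# Fast Distributed Submodular Cover: A Proof by a Single Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short analysis of FASTCOVER, the distributed submodular cover algorithm of Mirzasoleiman, Zadimoghaddam and Karbasi. Swapping one sampled item for one unsampled item yields an inequality that holds in every round, and the bound on the number of rounds follows by telescoping. The proof needs no division into good and bad rounds, no concentration inequality and no union bound.

The published round bound needs a correction. It is stated in terms of the optimum size |OPT|, but the published argument concerns the sample size $k$, and we show that the version with |OPT| is false in general, even up to a constant factor. We prove the version with $k$, with a smaller leading constant and an explicit failure probability. We also recover the bound as printed whenever each machine holds at least $4|\mathrm{OPT}|^{3/2}$ items. The central machine may use any scanning order that does not depend on the current samples, and we show that this condition cannot be dropped.

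## 1 Introduction

Summarizing a dataset often means finding a small subset whose utility reaches a prescribed level. When the utility has diminishing returns, this is the submodular cover problem. The greedy algorithm solves it within a logarithmic factor [2], but it consults the whole dataset before every choice. FASTCOVER [1] spreads the data over many machines and nearly matches the greedy guarantee in few rounds of communication.

The size of its solution is bounded by the usual greedy argument. The difficulty lies in counting rounds. The analysis in [1] separates rounds that accept many items from rounds that accept few. For the second kind, it introduces an auxiliary set and uses a concentration bound to argue that every machine loses a third of its candidates. This step is incomplete, since the auxiliary set depends on the sample to which the bound is applied, and since the sample can be too small to concentrate.

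We replace that argument with one observation: *if a sampled item is rejected and an unsampled item is still useful after the round, then the second would have been accepted had it been sent in place of the first.* This makes a simple product a supermartingale, and one application of Markov's inequality at a stopping time controls the entire run.

We do not prove the printed round bound on all instances, because it is false. Section 3 states what holds, Section 4 gives the counterexamples, and Appendix A contains the complete proof, which does not use Section 4.

## 2 Problem Statement: Distributed Submodular Cover

Let $\mathbb V$ be a set of $n$ items, and let $f:2^{\mathbb V}\to\mathbb Z_{\ge0}$ be monotone and submodular. That is, the marginal value $\Delta(x|S)=f(S\cup\{x\})-f(S)$ is non-negative and does not increase as $S$ grows. Given an integer $L\ge2$ with $f(\emptyset)<L\le f(\mathbb V)$, we seek

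$$\mathrm{OPT}\in\arg\min\{|S| : f(S)\ge L\}.\tag{1}$$

Public-private summarization is a special case, in which $f$ is the sum of the users' truncated utilities [1, Section 2].

There are $m$ machines and an accuracy parameter $0<\epsilon<1$. We write

$$q=|\mathrm{OPT}|,\qquad M=\max_{x}f(\{x\}),\qquad h=1+\ln(M)/\epsilon .$$

Theorem 4.1 of [1] asserts¹ a solution of size at most $q\ln(L)/(1-\epsilon)$ and, with high probability, at most

$$h\log_{3/2}\frac{n}{qm}+\log_2L\tag{2}$$

rounds. Its proof ends with the sample size $k$ in place of $q$. Passing from there to (2) would require a lower bound on $k$, but $k$ can be far smaller than $q$.

**Related Work:** The greedy algorithm for (1) was analyzed by Wolsey [2], and a distributed algorithm preceding FASTCOVER appears in [3]. Geometrically decreasing thresholds are used in [4, 5]. The algorithm studied here, its division into epochs and the argument for its solution size all come from [1].

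Closely related sampling procedures have been analyzed for submodular maximization. Kumar et al. [5] oversample by a logarithmic factor and take a union bound over possible solutions. Liu and Vondrák [6] reveal the sample in blocks and apply Azuma's inequality, which requires a large sample. The parallel cover algorithms of [7, 8] work in the adaptive complexity model and rely on subroutines that estimate means.

Our swap is a variant of the double counting behind the sampling lemma of Gärtner and Welzl [9] and Chan's backwards analysis [10]. That a greedy procedure is unaffected by deleting rejected items is also a familiar tool [11, 12]. What we add is a form of this argument that ties the surviving items to the remaining utility, so that a single product accounts for all rounds.

## 3 FASTCOVER and Its Guarantee

The algorithm maintains a solution $S$ and a threshold $\tau$. The *gap* is $g=\max\{0,L-f(S)\}$. An item $x$ is *live* if $g>0$ and $\Delta(x|S)\ge\tau$, and *dead* otherwise. By submodularity, dead items stay dead as long as $\tau$ is unchanged.

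> **Algorithm 1: FASTCOVER** [1]
>
> 1. Place at most $\lceil n/m\rceil$ items on each machine. Set $S\leftarrow\emptyset$ and $\tau\leftarrow M$.
> 2. Repeat lines 3–7. Each repetition is a *round*.
> 3. Set $k\leftarrow\lceil g/\tau\rceil$.
> 4. A machine with more than $k$ live items is *full*. Each full machine independently sends a uniformly random $k$-subset of its live items. Every other machine sends all its live items.
> 5. The central machine scans the received items. It *accepts* an item into $S$ if that item is live at its turn, and *rejects* it otherwise.
> 6. If $g=0$, return $S$.
> 7. If no machine was full, return $S$ when $\tau=1$, and otherwise set $\tau\leftarrow\max\{1,(1-\epsilon)\tau\}$.

The order of the scan is left unspecified in [1]. We allow any ordering of $\mathbb V$ chosen before the round's samples are drawn, such as by index, by machine and then by index, or at random.

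**Theorem 3.1.** *FASTCOVER returns a set $S$ with $f(S)\ge L$ and $|S|\le q\ln(L)/(1-\epsilon)$. Let $k_{\min}$ be the smallest value of $k$ in the run, and let $\lambda=\max\{1,n/(k_{\min}m)\}$. For every $0<\delta<1$, with probability at least $1-\delta$ the number of rounds is at most*

$$h\,(2+\log_4\lambda)+\log_2\frac{L}{\delta k_{\min}} .$$

Using $k_{\min}\ge1$ gives a bound that does not depend on the run. A failure probability of $n^{-c}$ costs only $c\log_2n$ rounds in total. Since the logarithm has base 4 instead of $3/2$, the extra terms can also be absorbed into the form used in [1].

**Corollary 3.2.**

*(a) If $n/m\ge4q$, then with probability at least $1-(m/n)^{1/5}$ the number of rounds is at most $h\log_{3/2}\frac{n}{k_{\min}m}+\log_2L$.*

*(b) If $n/m\ge4q^{3/2}$, then with probability at least $1-(m/n)^{h/15}$ the number of rounds is at most (2).*

Part (a) is the bound at which the argument of [1] aims. Part (b) is the printed bound. For large $n$, it covers the regime $q=m=n^{1/3}$ used as an illustration in [1]. Remark A.3 shows that larger samples restore (2) whenever $n/m\ge4q$. We outline the argument here and give the details in Appendix A.

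**Proof sketch.** *Suppose a round changes the gap from $g$ to $g'$ and multiplies the largest number of live items on a machine by $\rho$. The swap shows that $\mathbb E[g'(1+\rho)]\le g$. Hence the gap times the product of all the factors $1+\rho$ is unlikely ever to reach $L/\delta$. Each factor is at least $2\sqrt\rho$. The twos count the rounds, and the square roots telescope while the threshold is fixed.* ☐

## 4 Hard Instances

In this section, we show that the correction to (2) and the condition on the scanning order are both needed. We take $\epsilon=1/2$ and let $r$ be a large integer.

### 4.1 The Sample Size Cannot Be Replaced by |OPT|

**Proposition 4.1.** *Fix integers $m\ge1$ and $\beta\ge2$. There are instances with $n/(qm)=\beta$ on which (2) is $O(r^2)$, while FASTCOVER, with any scanning order, takes at least $r^3$ rounds with probability $1-o(1)$.*

*Proof.* Let $B=2^r$ and $p=B^r$. The items form disjoint weighted groups, $f(S)$ is the total weight of the groups that $S$ meets, and $L=f(\mathbb V)$. There are $p$ groups of weight 1, each with one item per machine. For each of the $r^2$ weights $w\in\{2p,4p,8p,\dots,p^2\}$ there are $r$ groups, with $1,B,\dots,B^{r-1}$ items per machine respectively.

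Thus $q=p+r^3$, and each machine holds at most $p+2r^2B^{r-1}\le2p$ items. Pad each machine with worthless items until it holds $\beta q$. Since $M=p^2$ and $L\le2rp^2$, the value of (2) is $O(r^2)$.

The threshold visits each of these weights $w$. While $\tau=w$, the live items are those in the unmet groups of weight $w$. Also $g\le p+2rw$, so $k\le2r+1$. As long as two such groups remain, every machine is full, and the largest remaining group contains all but a $2/B$ fraction of its live items. With probability at least $1-2m(2r+1)/B$, all samples lie in that group, and the round meets no other group. So with probability $1-O(mr^4/2^r)$, each of the $r^2$ thresholds lasts $r$ rounds. ☐

### 4.2 The Order Cannot Depend on the Samples

**Proposition 4.2.** *There are instances with $n/m=L=2r^2$ and $M=2r$ on which a scanning order chosen after seeing the samples forces $r$ rounds.*

On these instances, (2) is $O(\log^2r)$ even if $q$ is replaced by 1.

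*Proof.* Arrange the machines in layers $0,\dots,r$, with $2r^2$ items on each machine. Layer 0 is a single machine. Layer $j\ge1$ has one machine $P_X$ for each set $X$ of items from lower layers. Form a graph by making each layer $j\ge1$ a clique and joining every item of $P_X$ to every item of $X$.

Let $e(S)$ count the edges inside $S$. Put $f(S)=\min\{L,M|S|-e(S)\}$ for $|S|\le2r$. This equals $L$ when $|S|=2r$, and we put $f(S)=L$ for larger sets. An item outside $S$ with $d$ neighbors in $S$ has marginal value $\min\{L-f(S),\max\{0,M-d\}\}$, so $f$ is monotone and submodular.

In round $t=1,\dots,r$, let $X$ be the set of items sent from below layer $j=r+1-t$. Scan first an item sent by the machine $P_X$ of layer $j$. Accepting it kills exactly the live items of layer $j$ and of $X$, and the higher layers are already dead. Thus the round accepts one item, of marginal value $M$. Each lower machine loses only its sample of $k\le r$ items and so remains full. The threshold therefore stays at $M$, and the run lasts $L/M=r$ rounds. ☐

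## 5 Conclusion

In this paper, we derived the round complexity of FASTCOVER from one inequality, proved by swapping two items. The inequality holds for every sample size, so all rounds and all machines can be treated together. It yields a corrected form of the guarantee in [1] on every instance, and the printed form when $n/m\ge4|\mathrm{OPT}|^{3/2}$.

## Footnotes

¹ We read $\log M$ in [1] as the natural logarithm, which is more demanding than base 2. Throughout, $h$ is rounded up if $M<8$, and the size bound is rounded up if $L<8$. Some rounding is unavoidable: for $q=1$, $L=2$ and small $\epsilon$, the unrounded size bound is less than 1.

## A Omitted Proofs

We begin with the deterministic part, which is the standard argument also used in [1]. An *epoch* is a maximal sequence of rounds with the same threshold.

**Lemma A.1.** *FASTCOVER ends after at most $h$ epochs and $n+h$ rounds, with $f(S)\ge L$ and $|S|\le q\ln(L)/(1-\epsilon)$.*

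*Proof.* Every item sent is dead after the scan. So if line 7 is reached and no machine was full, all marginal values are below $\tau$. For $\tau=1$ they would all be zero, giving $f(S)=f(\mathbb V)\ge L$. Hence the algorithm returns only in line 6.

The same observation, together with the initial choice $\tau=M$, shows that marginal values never exceed $\tau/(1-\epsilon)$. Therefore

$$g\le\sum_{x\in\mathrm{OPT}}\Delta(x|S)\le\frac{q\tau}{1-\epsilon},\tag{3}$$

and each accepted item multiplies the gap by at most $1-(1-\epsilon)/q$.

For $0<\theta<1$, comparing power series gives $-\ln(1-\theta)\ge\theta/(1-\theta/2)$. Thus, for an integer $j$,

$$A(1-\theta)^{j-1}\ge1\quad\Longrightarrow\quad j\le\frac{\ln A}{\theta}+1-\frac{\ln A}{2}\qquad(A\ge2).$$

So $j\le\ln(A)/\theta$, rounded up if $A<8$. The gap is at least 1 before the last acceptance, so taking $A=L$ and $\theta=(1-\epsilon)/q$ bounds $|S|$. The threshold exceeds 1 before its last decrease, so taking $A=M$ and $\theta=\epsilon$ bounds the number of decreases by $h-1$. Finally, each round accepts an item or decreases the threshold. ☐

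Next, fix a round and condition on everything that precedes its samples, including the scanning order. Let $g$ and $g'$ be the gaps before and after the scan. Let $c_i$ and $c_i'$ be the numbers of live items on machine $i$ at those two moments, both measured with the threshold of this round. Put

$$c=\max_ic_i,\qquad\rho=\max_ic_i'/c,$$

with $\rho=0$ if $c=0$.

**Lemma A.2.** $\mathbb E[g'(1+\rho)]\le g$.

*Proof.* We may assume $c>0$. Let $a_i$ be the number of items accepted from machine $i$, and let $a=\sum_ia_i$. Each accepted item gains at least $\tau\ge g/k$, so $a\le k$ and $g'\le(1-a/k)g$. We claim that for each $i$,

$$\mathbb E\Big[\Big(1-\frac ak\Big)\frac{c_i'}{c}\Big]\le\mathbb E\Big[\frac{a_i}{k}\Big].\tag{4}$$

If machine $i$ is not full, then $c_i'=0$ and (4) holds. Otherwise, fix the samples of the other machines and let $R$ be the sample of machine $i$. Choose $y$ uniformly from $R$, and independently choose $x$ uniformly from the $c_i-k$ live items that the machine did not send. Let $R'=(R\setminus\{y\})\cup\{x\}$.

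Suppose that the scan with $R$ rejects $y$ and leaves $x$ live at the end. Deleting a rejected item changes no decision, and inserting $x$ changes nothing before the turn of $x$. Since $x$ was live throughout, the scan with $R'$ accepts it. Hence

$$\Pr[\text{with }R,\ y\text{ is rejected and }x\text{ stays live}]\le\Pr[\text{with }R',\ x\text{ is accepted}].$$

The left side equals $\mathbb E[(1-a_i/k)\,c_i'/(c_i-k)]$, which is at least the left side of (4). By symmetry, $(R',x)$ has the same distribution as $(R,y)$, so the right side equals $\mathbb E[a_i/k]$. This proves (4).

Summing (4) over $i$ gives $\mathbb E[(1-a/k)\rho]\le\mathbb E[a/k]$, that is, $\mathbb E[(1-a/k)(1+\rho)]\le1$. Multiplying by $g$ proves the lemma. ☐

**Proof of Theorem 3.1.** Lemma A.1 gives the claims about $S$. Let $T$ be the number of rounds, let $g_t$ be the gap after round $t$, and let $\rho_t$ be the ratio $\rho$ of that round. By Lemma A.2,

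$$Z_t=g_t\prod_{u\le t}(1+\rho_u)$$

is a non-negative supermartingale with $Z_0\le L$. Stop it when it first reaches $L/\delta$ or when the algorithm ends. This stopping time is bounded, so the stopped value has expectation at most $L$. By Markov's inequality, with probability at least $1-\delta$ we have $Z_t<L/\delta$ for all $t$. Assume this event.

Call a round *early* if it is not one of the last two in its epoch. There are at least $T-2h$ early rounds. Consider an epoch that has early rounds. Their ratios $\rho_t$ telescope to the value of $c$ in its second-to-last round, divided by the value of $c$ in its first round. The numerator is at least $k_{\min}+1$, since otherwise no machine would be full and the epoch would have ended a round sooner. The denominator is at most $n/m+1\le\lambda(k_{\min}+1)$. So the product is at least $1/\lambda$.

The last round has $k=\lceil g_{T-1}/\tau\rceil\le g_{T-1}$, so $g_{T-1}\ge k_{\min}$. Using $1+\rho\ge2\sqrt\rho$, we obtain

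$$\frac L\delta>Z_{T-1}\ge k_{\min}\prod_{t\text{ early}}2\sqrt{\rho_t}\ \ge\ k_{\min}\,2^{T-2h}\lambda^{-h/2}.$$

Taking logarithms finishes the proof. ☐

**Proof of Corollary 3.2.** If $z^3\ge16\lambda$ and $z^{h/5}\ge1/(\delta k_{\min})$, then the bound of Theorem 3.1 is at most

$$\Big(\frac32+\frac15\Big)h\log_2z+\log_2L\ \le\ h\log_{3/2}z+\log_2L.\tag{5}$$

For (a), the initial gap is at most $qM$, so $k_{\min}\le q$ and $\lambda\ge4$. Take $z=\lambda$ and $\delta=(m/n)^{1/5}=(\lambda k_{\min})^{-1/5}$.

For (b), take $z=n/(qm)$ and $\delta=(m/n)^{h/15}$. The hypothesis gives $z^3\ge16n/m$, which implies both conditions. ☐

**Remark A.3.** *By (3), the central machine receives at most $m\lceil q/(1-\epsilon)\rceil$ items per round. Suppose an integer $s\ge q$ is known, and line 3 is changed to $k\leftarrow\max\{s,\lceil g/\tau\rceil\}$. For $s=q$ this respects the same memory bound. Both lemmas remain valid, since they need only $k\ge g/\tau$. Using $g_{T-1}\ge1$, Theorem 3.1 then holds with last term $\log_2(L/\delta)$. If $z=n/(qm)\ge4$, we now have $\lambda\le z$, so the calculation (5) gives the printed bound (2) with probability at least $1-z^{-h/5}$.*
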